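\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\SetAlgorithmName{Protocol}{Protocol}{List of Protocols}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\title{Distributed Bandit Learning without Load Balancing:\\ A Short Proof of the Regret and Communication Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit regret minimization by $M$ agents who play the same stochastic bandit for $T$ steps and talk through a server. The main theorem of Wang, Hu, Chen and Wang says that, for $K$ arms, total regret $O(\sqrt{MKT\log T})$ is attainable with $O(M\log(MK))$ transmitted numbers in expectation. We give a one-page proof based on a simpler protocol, in which an agent pulls the empirically best arm in place of any arm it has discarded. The protocol is deterministic and never transmits more than $5M\log_2M$ numbers. A change of phase lengths lowers this to $O(M\log\log M)$. The new proof also repairs the theorem, since the original protocol can transmit $\Omega(K)$ numbers with two agents. For $d$-dimensional linear bandits, a similarly short argument gives regret $O(d\sqrt{MT\log T})$ with communication $O(Md\log T)$.
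\end{abstract}

\section{Introduction}

When several agents face the same bandit problem, each can benefit from what the others observe. If they pool every reward, $M$ agents playing for $T$ steps do about as well as one learner playing for $MT$ steps, but the traffic grows linearly with $T$. Wang, Hu, Chen and Wang~\cite{whcw} asked how much of this traffic is needed. Their main theorem bounds it independently of the horizon.

Their protocol, DEMAB, divides the arms among the agents and eliminates bad arms in phases. Most of its complexity comes from load balancing. Elimination leaves some agents with fewer arms than others, so arms are moved between agents. To make such moves rare, the arms are first allocated with public randomness, which a further argument then removes. Once few arms remain, a second mode of operation takes over.

In this paper, we show that the theorem needs none of this. To bound worst-case regret, it is enough that every pull be as good as the current level of accuracy. The empirically best arm, which we call the \emph{leader}, meets that standard. An agent can therefore follow a timetable fixed in advance and pull the leader whenever the timetable calls for a discarded arm.

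\subsection{Problem Setting}
We use the model of~\cite{whcw}. The horizon $T$ is known, and $\log$ is the natural logarithm.

\paragraph{Communication Model} Between time steps, agents $1,\dots,M$ may exchange messages with a server, without delay. The communication cost is the total count of numbers sent in either direction, so a broadcast counts $M$ times. We verify in the appendices that $O(\log T)$ bits per number suffice for our protocols.

\paragraph{Distributed Multi-armed Bandits} Arm $a\in[K]$ has a reward distribution $\mathcal P_a$ on $[0,1]$ with mean $\mu(a)$. In the analysis, arm $1$ denotes a best arm, and $\mu(1)-\mu(a)$ is the \emph{gap} of $a$. At each time $t\le T$, each agent $i$ pulls an arm $a_{t,i}$ and sees an independent reward. The total regret is
\[
REG(T)=\sum_{t=1}^T\sum_{i=1}^M\bigl(\mu(1)-\mu(a_{t,i})\bigr).
\]
We assume $T>\max\{M,K,2\}$. The further assumption $T>(M\log M)/K$ of~\cite{whcw} is not needed.

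\paragraph{Distributed Linear Bandits} The arms form a known set $\mathcal D$ in the unit ball of $\mathbb R^d$. Arm $x$ has mean $\mu(x)=x^\top\theta^*$, where $\|\theta^*\|_2\le1$. A reward is this mean plus independent zero-mean noise in $[-1,1]$. Regret is again the sum of the gaps of all pulls, and $T>\max\{M,2\}$. As in~\cite{whcw}, we take $\mathcal D$ to be finite. Passing to a finite $1/(MT)$-net adds at most $1$ to the regret.

\subsection{Our Contribution}
Table~\ref{tab} compares our bounds with earlier ones.

\paragraph{Distributed MAB} We introduce LSMAB (Leader Substitution for MAB) and prove that it has every guarantee in \cite[Theorem~1]{whcw}. Its communication bound holds on every run and does not involve $K$. The proof consists of one use of Hoeffding's inequality, one induction and a geometric sum. There is no random allocation, balance estimate, reallocation routine, centralized mode or derandomization.

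We prove these guarantees for a new protocol because the communication bound fails for DEMAB as written (Theorem~\ref{thm:demab}). What we establish in full is the existence of a protocol with the stated regret and communication.

\paragraph{Distributed Linear Bandits} We also recover the bounds of \cite[Theorem~3]{whcw}, without the $d\log\log d$ term. Our protocol SELB (Spanner Elimination for Linear Bandits) is a direct parallelization of known single-agent ideas. We do not treat the instance-dependent variant or the time-varying action sets considered separately in~\cite{whcw}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
Setting & Algorithm & Regret & Communication\\
\midrule
Multi-armed & DEMAB~\cite{whcw} & $O(\sqrt{MKT\log T})$ & $O(M\log(MK))$ claimed\\
& LCC-UCB~\cite{aaa} & $O(\sqrt{(MK+M^3)T}\log T)$ & $O(M^2\log T)$\\
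& LSMAB (Theorem~\ref{thm:main}) & $O(\sqrt{MKT\log T})$ & $O(M\log M)$\\
& LSMAB (Theorem~\ref{thm:loglog}) & $O(\sqrt{MKT\log T})$ & $O(M\log\log M)$\\
& Lower bound~\cite{whcw} & $o(M\sqrt{KT})$ & $\Omega(M)$\\
\midrule
Linear & DELB~\cite{whcw} & $O(d\sqrt{MT\log T})$ & $O((Md+d\log\log d)\log T)$\\
& SELB (Theorem~\ref{thm:linear}) & $O(d\sqrt{MT\log T})$ & $O(Md\log T)$\\
\bottomrule
\end{tabular}
\caption{Total regret and total communication cost.}
\label{tab}
\end{table}

\section{Related Work}

The closest work is~\cite{whcw}, and we know of no other proof of its main theorem. We keep two of its ideas. Agents begin by learning alone, which removes $T$ from the communication cost. Later, an agent holding many arms reports only its best one. The elimination rule is classical~\cite{emm,ao}. For best arm identification, Karpov and Zhang~\cite{kz} dispense with reallocation, but they still use a random partition, a balance lemma and two modes.

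Another line of work gives each agent a fixed share of the arms and spreads recommendations of good arms~\cite{sgs,csgs,aaa}. Our fixed shares follow this idea. The nearest of these protocols is LCC-UCB~\cite{aaa}, in which an agent runs UCB on its share together with the recommendations of all other agents. Its regret bound is near-optimal only for $K\gtrsim M^2$, and its communication grows with $T$. Letting agents who are not exploring play the empirically best arm is the basis of the leader--follower protocols in~\cite{dpe}. That paper and~\cite{doe} obtain instance-dependent regret bounds with communication independent of $T$, but their communication bounds depend on the gaps and are at least linear in $K$. Our addition is to substitute the leader within a fixed timetable and score those turns as zero, so that discarding an arm requires no coordination. The schedule in Theorem~\ref{thm:loglog} adapts the doubly exponential grids of~\cite{cds,prcs}.

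For linear bandits, volumetric spanners are due to Hazan and Karnin~\cite{hk}. The exchange proof of their existence that we include is that of Bhaskara, Mahabadi and Vakilian~\cite{bmv}. Zhang, Wang and Luo~\cite{zwl} run phased elimination on such spanners for a single agent with delayed feedback, and SELB is a parallel version of their scheme without the delays. Spanners are also used to shorten messages in distributed adversarial bandits~\cite{qzc}.

\section{Main Results for Multi-armed Bandits}

We first isolate the property of elimination that we need. Section~\ref{sec:protocol} describes LSMAB, Section~\ref{sec:bounds} states its guarantees, and Section~\ref{sec:demab} returns to DEMAB.

\subsection{Elimination Rule for Single-agent MAB}

An elimination algorithm gives each arm a score and keeps the arms whose scores are near the maximum. The usual analysis asks for all scores to be accurate. In fact, every arm but the best may be underestimated by any amount.

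\begin{lemma}\label{lem:elim}
Let $\mu$ and $u$ be real functions on a finite set $A$, and let $a^*$ maximize $\mu$. Suppose that $u\le\mu+\epsilon$ on $A$ and $u(a^*)\ge\mu(a^*)-\epsilon$. Then $a^*$ passes the test
\[
u(a)\ge\max_A u-2\epsilon,
\]
and every $a$ that passes it has $\mu(a)\ge\mu(a^*)-4\epsilon$.
\end{lemma}
\begin{proof}
We have $\max_A u\le\mu(a^*)+\epsilon\le u(a^*)+2\epsilon$. If $a$ passes, then $\mu(a)\ge u(a)-\epsilon\ge u(a^*)-3\epsilon\ge\mu(a^*)-4\epsilon$.
\end{proof}

\subsection{The LSMAB Protocol}\label{sec:protocol}

The protocol runs in phases $l=0,1,\dots$ and stops after time step $T$. We call a phase \emph{finished} if the next phase starts within the horizon. The length, team size and accuracy of phase $l$ are
\[
\tau_l=2^l,\qquad
M_l=\begin{cases}1&\text{if }2^l\le T/M,\\ M&\text{otherwise,}\end{cases}
\qquad
\epsilon_l=3\sqrt{\frac{K\log T}{M_l\tau_l}}.
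\]
In the early, \emph{solo} phases, each agent is a team by itself. In the later, \emph{joint} phases, all agents form one team. In phase $l$, agent $i$ \emph{owns} the arms
\[
a\equiv i\pmod{\min\{M_l,K\}}.
\]
Thus an agent owns every arm during the solo phases, and one fixed nonempty share during all joint phases.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Leader Substitution for Multi-armed Bandits (LSMAB)}
Every agent starts with all arms active\;
\For{$l=0,1,2,\dots$}{
For $\tau_l$ steps, each agent cycles in increasing order through all the arms it owns. On the turn of an active arm $a$, it pulls $a$ and records the reward for $a$. On the turn of an inactive arm $a$, it pulls its leader and records $0$ for $a$\;
In each team, let the score $u(a)$ be the average of the team's records for $a$ in this phase ($0$ if there are none)\;
Each agent takes a maximizer of $u$ as its leader. An arm $a$ that it owns is now active if and only if $u(a)\ge\max u-2\epsilon_l$\;
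}
\end{algorithm}

A solo phase needs no messages. After a finished joint phase, each agent names the owned arm with its highest local average and sends that average. The server averages the reports that name the same arm. It returns to each agent the best named arm, that arm's value, and the value of the arm the agent named.

These five numbers per agent suffice for the update. If $K\ge M$, each arm has one owner, so the local averages are already the scores and the best report is $\max u$. If $K<M$, each agent owns one arm and has $\tau_l$ records for it, so the server's averages are the scores of all the arms.

Agents may leave the solo phases with different active sets, and these are never reconciled. Recording zeros makes that safe: a zero can only lower a score, which Lemma~\ref{lem:elim} allows.

\subsection{Regret and Communication Efficiency of LSMAB}\label{sec:bounds}

\begin{theorem}\label{thm:main}
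The regret of LSMAB is at most $171\sqrt{MKT\log T}$, both in expectation and with probability at least $1-2T^{-3/2}$. On every run, its communication cost is at most $5M\log_2M$.
\end{theorem}

In particular, the cost is $O(M\log(MK))$ in expectation and $O(M\log(MK/\delta))$ with probability $1-\delta$, as in \cite[Theorem~1]{whcw}. The complete proof is in Appendix~\ref{app:main}. Its outline is as follows.

\paragraph{Regret} The timetable gives each arm about $M_l\tau_l/K$ turns per team, so Lemma~\ref{lem:elim} applies with $\epsilon=\epsilon_l$. Every pull in the next phase then has gap at most $4\epsilon_l$, and the resulting bounds sum geometrically.

\paragraph{Communication} Only phases of length between $T/M$ and $T/2$ end with messages. There are at most $\log_2M$ of them.

\medskip
Letting the joint phases grow faster brings the cost within a factor $O(\log\log M)$ of the $\Omega(M)$ lower bound in \cite[Theorem~2]{whcw}. The calculation is in Appendix~\ref{app:loglog}.

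\begin{theorem}\label{thm:loglog}
For $M\ge2$, the lengths of the joint phases can be chosen so that LSMAB has expected regret $O(\sqrt{MKT\log T})$ and, on every run, communication cost at most $5M\lceil\log_2\log_2(2M^2)\rceil$.
\end{theorem}

\subsection{Lower Bound for DEMAB}\label{sec:demab}

The communication analysis of DEMAB treats the survival of arms as independent of their random allocation \cite[Lemma~B.5]{whcw}. However, an arm enters the second stage of DEMAB only if the agent it is allocated to has kept it. Different agents may keep very different sets, and the conclusion then fails.

\begin{theorem}\label{thm:demab}
Let $M=2$ and $K\ge6$. There are a horizon $T>K$ and an instance on which DEMAB, as specified in \cite[Appendix~A]{whcw}, transmits at least $(K-2)/4$ arm indices with probability at least $3/32$.
\end{theorem}

This contradicts both the expected and the high-probability communication bound claimed for that protocol. It does not concern the regret bound. The example is given in Appendix~\ref{app:demab}.

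\section{Main Results for Linear Bandits}

In the linear case, a few arms suffice to estimate all the others. Every agent can pull the same few arms, so there is again no work to assign.

\subsection{Spanners for Single-agent Linear Bandits}

We use the following fact in place of an approximate $G$-optimal design. Its proof is included in Appendix~\ref{app:linear}.

\begin{lemma}[Volumetric spanners~\cite{hk,bmv}]\label{lem:span}
Every finite nonempty $A\subset\mathbb R^d$ contains points $b_1,\dots,b_{2d}$, not necessarily distinct, such that each $x\in A$ can be written as $x=\sum_jc_j(x)b_j$ with $\sum_jc_j(x)^2\le1$.
\end{lemma}

\subsection{The SELB Protocol}

The agents choose spanners and coefficients by a common deterministic rule. They therefore hold the same active set at all times, and no arm is ever transmitted.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Spanner Elimination for Linear Bandits (SELB)}
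$A_0=\mathcal D$, \ $\epsilon_l=4\sqrt{d\log T/(M2^l)}$\;
\For{$l=0,1,2,\dots$}{
Each agent computes the spanner $b_1,\dots,b_{2d}$ of $A_l$ and pulls each $b_j$ for $2^l$ steps\;
Each agent sends its $2d$ average rewards. The server returns their averages $\bar y_1,\dots,\bar y_{2d}$ over the agents\;
With $u(x)=\sum_jc_j(x)\bar y_j$, set $A_{l+1}=\{x\in A_l:u(x)\ge\max_{A_l}u-2\epsilon_l\}$\;
}
\end{algorithm}

\subsection{Regret and Communication Efficiency of SELB}

\begin{theorem}\label{thm:linear}
The expected regret of SELB is at most $160\,d\sqrt{MT\log T}$. On every run, its communication cost is at most $4Md\log_2T$.
\end{theorem}

Only the $2d$ averages in each phase need to concentrate. Cauchy--Schwarz then controls the scores of all arms at once, and Lemma~\ref{lem:elim} applies as before. Appendix~\ref{app:linear} gives the details.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

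The only outside result we use is Hoeffding's inequality~\cite{hoeffding}: the average of $n$ independent variables, each confined to an interval of length $w$, differs from its mean by more than $\epsilon$ with probability at most $2\exp(-2n\epsilon^2/w^2)$.

Draw independent rewards $Z_{t,i}(a)\sim\mathcal P_a$ in advance for all $t,i,a$, and let agent $i$ see $Z_{t,i}(a)$ if it pulls $a$ at time $t$. Given a finished phase and a team, let $v(a)$ be the average of $Z_{t,i}(a)$ over the team's turns $(t,i)$ of arm $a$ in that phase, \emph{whether or not $a$ was pulled}. Set $v(a)=0$ if there are no such turns.

\begin{lemma}\label{lem:conc}
With probability at least $1-2T^{-3/2}$, we have $|v(a)-\mu(a)|\le\epsilon_l$ for every finished phase $l$, every team and every arm $a$.
\end{lemma}
\begin{proof}
Fix a phase, a team and an arm. The set of turns is deterministic; let $n$ be its size. If $K\ge M_l$, the owner of the arm has at most $\lceil K/M_l\rceil\le2K/M_l$ arms. If $K<M_l$, the arm has at least $\lfloor M_l/K\rfloor\ge M_l/(2K)$ owners, who own nothing else. In both cases $n\ge\lfloor M_l\tau_l/(2K)\rfloor$.

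The inequality is trivial if $\epsilon_l\ge1$. Otherwise $M_l\tau_l>2K$, so $n\ge M_l\tau_l/(4K)$, and it fails with probability at most $2\exp(-2n\epsilon_l^2)\le2T^{-9/2}$. There are at most $TMK\le T^3$ choices of phase, team and arm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Regret:} Work on the event of Lemma~\ref{lem:conc}. Suppose that arm $1$ is active for all its owners in a finished phase $l$, as it is for $l=0$. Each record is either the corresponding $Z_{t,i}(a)\ge0$ or zero, and arm $1$ is pulled on all its turns. Hence, in every team,
\[
u(a)\le v(a)\le\mu(a)+\epsilon_l\quad\text{for all }a,
\qquad
u(1)=v(1)\ge\mu(1)-\epsilon_l.
\]
By Lemma~\ref{lem:elim}, arm $1$ stays active, so by induction this display holds in every finished phase. In phase $l+1$, an agent pulls only its leader and its active arms. All of these passed its team's test in phase $l$, so the same lemma bounds their gaps by $4\epsilon_l$. The regret of each agent is therefore at most
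\begin{equation}\label{eq:sum}
1+4\sum_{l\text{ finished}}\tau_{l+1}\epsilon_l
=1+24\sqrt{K\log T}\sum_{l\text{ finished}}\sqrt{2^l/M_l}.
\end{equation}
The solo terms and the joint terms of the last sum form two geometric progressions of ratio $\sqrt2$, and every term is at most $\sqrt{T/M}$. The sum is thus at most $2(2+\sqrt2)\sqrt{T/M}<7\sqrt{T/M}$.

Put $R=\sqrt{(KT\log T)/M}\ge1$. Then \eqref{eq:sum} is at most $169R$. The failure event of Lemma~\ref{lem:conc} adds at most $T\cdot2T^{-3/2}\le2R$ to each agent's expected regret. Multiplying by $M$ gives both regret bounds.

\textbf{Communication:} A finished joint phase has $T/M<2^l\le T/2$. At most $\log_2M$ integers $l$ satisfy this, and each such phase costs $5M$ numbers.
\end{proof}

\paragraph{Finite precision:} Let each agent round its local averages down to multiples of $1/T$. Scores then fall by at most $1/T\le\epsilon_l$, so the proof goes through with $\epsilon_l$ doubled in the test, at twice the regret bound. Every transmitted number is an arm index or a fraction in $[0,1]$ with denominator at most $MT$. It therefore takes $O(\log T)$ bits.

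\section{Proof of Theorem~\ref{thm:loglog}}\label{app:loglog}

\begin{proof}
Let $x_j=2^{\,1-2j-2^j}$ and $J=\lceil\log_2\log_2(2M^2)\rceil$. Then
\[
x_0=1,\qquad x_J\le\frac1{2M^2},\qquad \frac{x_j}{\sqrt{x_{j+1}}}=2^{3/2-j}.
\]
Keep the solo phases. Give the joint phases the lengths $\lceil Tx_j\rceil$ for $j=J-1,\dots,0$ in that order, and define $\epsilon_l$ by the same formula as before. Since $x_0=1$, these phases cover the horizon.

\textbf{Regret:} Lemma~\ref{lem:conc} and the induction in Appendix~\ref{app:main} hold for any deterministic phase lengths, so only the sum changes. The solo phases still cost each agent $O(R)$.

Let phase $l$ immediately precede the joint phase indexed by $j$. Then $M_l\tau_l\ge MTx_{j+1}$. This is clear if phase $l$ is joint, and for the last solo phase it follows from $\tau_l>T/(2M)\ge MTx_J$. The joint phase indexed by $j$ therefore costs each agent at most
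\[
(Tx_j+1)\min\{1,4\epsilon_l\}\le1+12R\,\frac{x_j}{\sqrt{x_{j+1}}}=1+12R\cdot2^{3/2-j}.
\]
These terms sum to at most $J+68R$. Since $M<T$, we have $J=O(\sqrt{\log T})=O(R)$. The failure event again adds at most $2R$ per agent.

\textbf{Communication:} There are at most $J$ joint phases, each costing $5M$ numbers.
\end{proof}

\section{Proof of Theorem~\ref{thm:demab}}\label{app:demab}

We recall the relevant steps of DEMAB for $M=2$. Each agent $i$ first runs elimination alone for $D=\lceil T/(2K)\rceil$ steps and ends with a set $A^{(i)}$. The first phase of this run pulls each arm $m_1=\lceil256\log(2KT)\rceil$ times. It keeps the arms whose averages exceed the largest average minus $1/2$.

Next, independent uniform labels $r_a\in\{1,2\}$ are drawn, and agent $i$ retains the $n_i$ arms $a\in A^{(i)}$ with $r_a=i$. If $n_1+n_2>2$ and $n_1>2n_2$, the routine \texttt{Reallocate} makes agent $1$ send $n_1-\lfloor(n_1+n_2)/2\rfloor$ arms to the server.

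\begin{proof}
Let $D$ be the least positive integer with $D>K\lceil256\log(4K^2D)\rceil$, and set $T=2KD$. The right-hand side is nondecreasing in $D$, so minimality gives $D=Km_1+1$. Each agent thus completes exactly one phase alone.

Let arm $1$ be Bernoulli with mean $1/2$, and let all other arms always pay $0$. Then $A^{(i)}=[K]$ if agent $i$'s average for arm $1$ is below $1/2$, and $A^{(i)}=\{1\}$ otherwise. That average is symmetric about $1/2$ and equals $1/2$ with probability at most $1/2$. The first case therefore has probability $p\in[1/4,1/2]$.

With probability $p(1-p)\ge3/16$, we have $A^{(1)}=[K]$ and $A^{(2)}=\{1\}$. Independently, with probability at least $1/2$, at least $K/2$ labels equal $1$. When both events occur, $n_1\ge K/2\ge3$ and $n_2\le1$. Agent $1$ then sends at least $(n_1-1)/2\ge(K-2)/4$ arms.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

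We begin with the spanner lemma, following~\cite{bmv}.

\begin{proof}[Proof of Lemma~\ref{lem:span}]
The case $A=\{0\}$ is trivial. Otherwise work in the span of $A$, of dimension $r\le d$. Choose $b_1,\dots,b_{2d}\in A$ to maximize $\det V$, where $V=\sum_jb_jb_j^\top$. The maximum is positive. Since $\sum_jb_j^\top V^{-1}b_j=r$, one of these points $b$ has $b^\top V^{-1}b\le1/2$. Replacing $b$ by any $x\in A$ cannot increase the determinant, so
\[
1\ge\frac{\det(V+xx^\top-bb^\top)}{\det V}
=\det\begin{pmatrix}1+x^\top V^{-1}x&x^\top V^{-1}b\\-b^\top V^{-1}x&1-b^\top V^{-1}b\end{pmatrix}
\ge\frac{1+x^\top V^{-1}x}{2}.
\]
The equality is the identity $\det(I+PQ)=\det(I+QP)$. Now set $c_j(x)=b_j^\top V^{-1}x$. Then $\sum_jc_j(x)b_j=x$ and $\sum_jc_j(x)^2=x^\top V^{-1}x\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\textbf{Regret:} In a finished phase $l$, the error $\bar y_j-\mu(b_j)$ is, given the earlier phases, an average of $M2^l$ independent zero-mean variables in $[-1,1]$. By Hoeffding's inequality, its absolute value exceeds $\epsilon_l/\sqrt{2d}$ with probability at most $2T^{-4}$. Each pair $(l,j)$ occupies at least one time step, so there are at most $T$ pairs. With probability at least $1-2T^{-3}$, none of these deviations occurs. Cauchy--Schwarz then gives, for all $x\in A_l$,
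\[
|u(x)-\mu(x)|=\Bigl|\sum_jc_j(x)\bigl(\bar y_j-\mu(b_j)\bigr)\Bigr|\le\epsilon_l.
\]
By Lemma~\ref{lem:elim} and induction, a best arm is never removed, and every arm of $A_{l+1}$ has gap at most $4\epsilon_l$. All gaps are at most $2$, so phase $0$ costs at most $4dM$. A finished phase has $d2^l\le T/2$. Using $M<T$, the total regret is at most
\[
4dM+\sum_{l\text{ finished}}2dM2^{l+1}\cdot4\epsilon_l
=4dM+64d\sqrt{M\log T}\sum_{l\text{ finished}}\sqrt{d2^l}
\le159\,d\sqrt{MT\log T}.
\]
The failure event adds at most $2MT\cdot2T^{-3}\le d\sqrt{MT\log T}$ to the expectation.

\textbf{Communication:} At most $\log_2T$ phases are finished. After each one, every agent sends $2d$ numbers and receives $2d$ numbers.
\end{proof}

\paragraph{Finite precision:} Rounding each agent's averages to multiples of $1/T$ changes $\bar y_j$ by at most $1/T\le\epsilon_l/\sqrt{2d}$. Doubling $\epsilon_l$ in the test absorbs this error. Every transmitted number is then a multiple of $1/(MT)$ in $[-2,2]$, which takes $O(\log T)$ bits.

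\end{document}
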